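# Minimax Goodness-of-fit Testing for Single-index Models under Randomized and Multistage Designs

Claude

*Autonomous unpublished manuscript*

**Abstract** We test whether a bounded $\beta$-Hölder regression function on $[0,1]^d$ is single-index, when the noise is Gaussian and the statistician chooses the $n$ design points. Alternatives are separated in $L^2$ from all single-index functions. With a deterministic design, no test improves on the rate $n^{-2\beta/(4\beta+d)}$. We prove that randomizing the design removes the dimension from the exponent. For every fixed $d\ge2$ and known $\beta>0$, the minimax rate over all designs drawn before any response is seen is $(n^{-1}\sqrt{\log(e/\alpha_n)})^{2\beta/(4\beta+1)}$. The level $\alpha_n$ may tend to zero, provided that $\log(e/\alpha_n)\le n^a$ with $a<1/(2\beta+1)$. Our test attains this rate against all bounded alternatives, smooth or not. For a fixed level and a fixed number $R\ge2$ of stages, the minimax rate is $n^{-2\beta/(4\beta+1/R)}$ up to logarithmic factors.

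**Keywords** Single-index Model, Minimax Hypothesis Testing, Curse of Dimensionality, Randomized Design, Multistage Design

## 1 Introduction

The single-index model improves the estimation rate $n^{-\beta/(2\beta+d)}$ of Stone [16] to $n^{-\beta/(2\beta+1)}$; see Gaïffas and Lecué [7]. This gain requires the model to be correct. Tests of it have been proposed by Fan and Li [6], Xia, Li, Tong and Zhang [19], Stute and Zhu [17], and Maistre and Patilea [13].

Tchiekre, Pouet and Yodé [18] put the question in minimax form. For well-spread fixed designs and $\beta>d/4$, they give a lower bound of order
$$\Big(n^{-1}\sqrt{\log(e/\alpha_n)}\Big)^{2\beta/(4\beta+d)}\tag{1.1}$$
on the separation rate at level $\alpha_n$. They state a matching upper bound for $d=3$ and $3/4\le\beta<1$. The exponent is the $d$-dimensional one known for simple and parametric null hypotheses (Ingster [10], Guerre and Lavergne [9], Ingster and Sapatinas [11]). Checking the model thus suffers from the very curse that the model is meant to avoid. The tests of Lavergne and Patilea [12] and of [13] behave one-dimensionally against local alternatives of a fixed shape, but not uniformly over a Hölder ball.

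We determine how much of this cost remains when the covariates can be chosen, as in a laboratory or simulation experiment. The optimal one-stage randomized design replaces $d$ by $1$ in (1.1). The model can then be checked, in every dimension, at a rate faster than its estimation rate. With $R$ stages, $d$ is replaced by $1/R$, up to logarithms. Each additional stage gives a polynomial gain, and no fixed number of stages gives the rate $n^{-1/2}$.

The idea is to compare replicated responses at two points of one level set of the index. Since the index is unknown, the design must contain such pairs for all indices at once. If the link varies at scale $h$, about $h^{-1/2}$ sites achieve this. Over $R$ stages, about $h^{-1/(2R)}$ sites per stage suffice.

The closest work with chosen design points is that of De, Mossel and Neeman [3], on noiseless Boolean functions of surface area $s$ in Gaussian space. They test dependence on a few directions with a number of non-adaptive queries that is polynomial in $s$ and free of the dimension. They also prove a lower bound $s^{1/10}$ using randomly oriented thin strips. Our priors are smooth versions of their strips. Our constants depend on $d$, but our exponents are sharp, in the presence of noise and for each number of stages. Rounds of adaptivity in property testing are studied by Canonne and Gur [2], and lack-of-fit designs for linear models by Bischoff and Miller [1].

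We also borrow several classical devices: the baby-step giant-step arrangement of Shanks [15], birthday collisions and Levin's allocation of effort across scales (see Goldreich [8]), averaged moduli of smoothness [5], the method of mixtures [4], and the principle of round elimination [14].

Section 2 sets out the problem, Section 3 builds the tests, and Section 4 states the theorems. The tools are collected in Section 5. Sections 6 and 7 contain the proofs.

We observe
$$Y_j=g(X_j)+\varepsilon_j,\qquad X_j\in S=[0,1]^d,\quad d\ge2,$$
under the following assumption.

$(\mathcal H_1)$ *The errors $\varepsilon_j$ are independent standard Gaussian variables.*

Any known variance reduces to this case by scaling. Let $\mathcal B(L)$ be the set of Borel functions on $S$ bounded by $L$. Put $m=\lceil\beta\rceil-1$. The class $\Sigma_d(\beta,L)$ consists of the $g\in\mathcal B(L)$ whose restriction to each segment parallel to an axis has an $m$-th derivative that is $(\beta-m)$-Hölder with constant $L$. This is the Hölder condition of [18] together with a uniform bound. The parameters $d,\beta,L$ are fixed and known.

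## 2 Hypothesis testing problem

### 2.1 Formulation of the problem

As in formula (2.2) of [18], we measure lack of fit by
$$D(g)=\inf_{\theta\ne0}\ \inf_{f\text{ Borel}}\Big(\int_S(g(x)-f(\theta\cdot x))^2dx\Big)^{1/2}.$$
The null set and the two sets of alternatives are
$$\Delta_0=\{g\in\Sigma_d(\beta,L):\ g(x)=f(\theta\cdot x)\text{ on }S\text{ for some }f\text{ and }\theta\ne0\},$$
$$\Delta(r)=\{g\in\Sigma_d(\beta,L):D(g)\ge r\},\qquad \overline\Delta(r)=\{g\in\mathcal B(L):D(g)\ge r\}.$$
We prove lower bounds on $\Delta(r)$ and upper bounds on the larger set $\overline\Delta(r)$. The link need not be monotone, and the index need not be identifiable.

### 2.2 Asymptotic minimax framework

**Definition 2.1.** An *$R$-stage procedure* starts from a random seed independent of the errors. In each stage it observes responses at a finite list of points, with repetitions allowed. This list is a measurable function of the seed and of the responses from earlier stages. At most $n$ responses are observed in total. The seed and the responses form the *record*, and the decision $\phi\in\{0,1\}$ is a function of the record.

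In particular, a one-stage design is entirely drawn before the experiment begins. The value $\phi=1$ means rejection. The two errors are
$$\mathcal R_1(\phi)=\sup_{g\in\Delta_0}\mathbb P_g(\phi=1),\qquad \mathcal R_2(\phi,\Delta)=\sup_{g\in\Delta}\mathbb P_g(\phi=0).$$

## 3 Test procedure

Unless stated otherwise, $c$ and $C$ denote positive constants depending only on $d,\beta,L$.

### 3.1 Pairs of points on a level set

Choose one coordinate $y$, called the *pivot*, and write $x=(y,z)$ with $z\in[0,1]^p$, $p=d-1$. For $t\in[-1,1]^p$, put $u_t(x)=y+t\cdot z$. Every single-index function is a function of some $u_t$ for at least one of the $d$ pivots. Let
$$K_u=\{z\in[0,1]^p:u-t\cdot z\in[0,1]\},$$
and let $V(u)$ be its volume.

A *pair law* is a measure $\mu$ of mass at most one on $S\times S$. Put
$$\rho(\mu)^2=\int(g(x)-g(\tilde x))^2\,d\mu(x,\tilde x).$$
We use two kinds of pair laws.

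- Under $\mu_t$, the point $x$ is uniform on $S$, and $\tilde x$ is a conditionally independent copy of $x$ given $u_t(x)$. In the coordinates $(u,z,\tilde z)$, the density is $1/V(u)$ for $z,\tilde z\in K_u$. Since $\rho(\mu_t)^2$ is twice the mean conditional variance of $g$, we have $\rho(\mu_t)\ge\sqrt2D(g)$.
- Let $H(w)=w(1-w)/4$, $1\le k\le p$, $0<s\le1$ and $|v|\le1$. Draw $x$ uniformly on $S$, then $b$ uniformly on $[-sH(z_k),sH(z_k)]$. Put $\tilde x=(y-vb,z+be_k)$, where $e_k$ is the $k$-th basis vector. The law of $(x,\tilde x)$ restricted to $\{\tilde x\in S\}$ is $\mu_{k,s,v}$. Write $\rho_k(s,v)=\rho(\mu_{k,s,v})$.

### 3.2 Three samplers

A *site* is a point at which replicated responses will be taken. Let $0<h\le1/2$. An *anchor* at $(y^*,z)\in\mathbb R\times[0,1]^p$ consists of $m+1$ sites $(y_i,z)$. To place them, choose by a fixed rule an interval of length $2h$ in $[0,1]$ containing $[y^*-h,y^*+h]\cap[0,1]$. Cut it into $m+1$ equal parts and take their midpoints.

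If $\tilde x=(y,z)\in S$ and $|y-y^*|\le h$, Lagrange interpolation at these sites gives a value $\tilde g(\tilde x)$. The interpolation weights are bounded, and Taylor's formula gives
$$|\tilde g(\tilde x)-g(\tilde x)|\le C_0h^\beta\qquad\text{for }g\in\Sigma_d(\beta,L).\tag{3.1}$$

Each sampler below has a size parameter $N$, and draws one list of sites serving a whole family of pair laws. Sites outside $S$ are omitted, and coinciding sites are treated as distinct. For each law in the family, the list yields independent *trials* that use disjoint sets of sites. A trial either is void or produces a pair $(x,\tilde x)$. It is always void if one of the two points is outside $S$.

**Sampler (a), for $\{\mu_{k,s,v}:|v|\le1\}$.** Repeat the following independently $N$ times. Draw $z,b$ as above, and draw $\xi$ uniformly on $[-2,3]$. With $\lambda=\sqrt{sh}$, take

- the sites $(\xi+q\lambda,z)$, for integers $|q|\le1+s/\lambda$;
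- anchors at $(\xi+ih,z+be_k)$, for integers $0\le i\le\lambda/h$.

For the slope $v$, the trial uses $y=\xi+\lceil vb/\lambda\rceil\lambda$. Then $y-vb\in[\xi,\xi+\lambda)$, so the nearest anchor provides $\tilde g(\tilde x)$.

**Sampler (b), for $\{\mu_{k,s,v}:v=v_*+j\delta,\ 0\le j\le M\}$,** where all these slopes lie in $[-1,1]$. Put $M_0=\lceil\sqrt M\rceil$. In each of $N$ independent repetitions, draw $z,b,\xi$ as in (a), and take the sites
$$(\xi+qM_0\delta b,\ z),\qquad(\xi-v_*b+i\delta b,\ z+be_k),\qquad 0\le q\le M_0,\quad 0\le i<M_0.$$
For $j=qM_0-i$, the trial uses the two sites indexed by $q$ and $i$. No interpolation is needed, and we put $\tilde g=g$.

**Sampler (c), for $\{\mu_t:t\in[-1,1]^p\}$.** Suppose first that $Nh\le1$. Let
$$\varpi(z)=\prod_{k=1}^p\frac1{\pi\sqrt{z_k(1-z_k)}}.$$
Draw two independent Poisson processes on $[-1,2]\times[0,1]^p$, each of intensity $\sqrt{N/h}\,\varpi(z)$. The points of the first are sites, and those of the second carry anchors.

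Given $t$, each slab $\{jh\le u_t<(j+1)h\}$ is a trial. It is void unless it contains exactly one point $x=(y,z)$ of the first process and exactly one point $(y^*,\tilde z)$ of the second. In that case put $u=u_t(x)$ and $\tilde x=(u-t\cdot\tilde z,\tilde z)$. If both points lie in $S$, keep the pair with probability
$$\frac{c_0}{V(u)\varpi(z)\varpi(\tilde z)},\qquad c_0=(p\pi^2)^{-p}.\tag{3.2}$$
Section 7.3 shows that this number is at most one. The anchor at $(y^*,\tilde z)$ provides $\tilde g(\tilde x)$.

If $Nh>1$, use $\lceil Nh\rceil$ independent copies of this construction with parameter $N/\lceil Nh\rceil$.

### 3.3 Checks and refinements

A **check** has a tolerance $0<\tau\le1/2$ and an integer confidence parameter $\ell\ge1$. Put $A_j=2^j\tau$ for $0\le j\le J$, where $J\ge0$ is the first index with $A_J\ge2L$. For each $j$, run the chosen sampler independently with
$$N_j=4^j\ell,\qquad h_j=cA_j^{1/\beta},$$
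and take $r_j=\lceil C(j+1)A_j^{-2}\rceil$ responses at each site. The site averages give a linear estimate of $g(x)-\tilde g(\tilde x)$ for each pair.

We choose $c$ so that $h_j\le1/2$ and $C_0h_j^\beta\le A_j$. We choose $C$ so that the Gaussian error of each estimate exceeds $A_j$ in absolute value with probability at most $8^{-j-1}$.

For a law $\mu$ in the family, let $T(\mu)$ count the pairs, over all $j$, whose estimate exceeds $3A_j$ in absolute value. The check *retains* $\mu$ if $T(\mu)\le5\ell$.

A **refinement with $M$ steps** of a closed interval $I\subset[-1,1]$ uses the grid of mesh $\delta=|I|/M$ that includes both ends of $I$. It applies a check to $\mu_{k,s,v}$ for the $M+1$ grid points $v$. It *fails* if none is retained. Otherwise it returns
$$I^+=[v_{\min}-\delta,\ v_{\max}+\delta]\cap[-1,1],$$
where $v_{\min}$ and $v_{\max}$ are the extreme retained slopes.

### 3.4 The tests

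The constants $C_2,C_3,\Lambda$ below come from Section 5. The remaining parameters are fixed in Section 6.

**The one-stage test $\phi_{n,1}$.** Given $\tau$ and integers $\ell,B$, put
$$s_i=\ell^{-1}B^{-i},\qquad\tau_i=\tau\Lambda^{-i}.$$
Let $i_*\ge1$ be the first index with $C_2(2B^{-i_*})^{\beta\wedge1}\le\tau_{i_*}$. For each pivot, draw independently:

- for each $k\le p$ and $1\le i\le i_*$, the design of a check of type (a) with scale $s_i$, tolerance $\tau_i$ and confidence $\ell+i$;
- the design of a check of type (c) with tolerance $C_3\tau$ and confidence $\ell$.

If these designs require more than $n$ responses in total, accept without observing anything. Otherwise observe all responses in one stage.

For each pivot and each $k$, start from $I_{k,i_*+1}=[-1,1]$. For $i=i_*,\dots,1$, use the $i$-th check to refine $I_{k,i+1}$ with $B$ steps, and call the result $I_{k,i}$. Drop the pivot if a refinement fails. Otherwise let $\mathcal T$ be the product over $k$ of the grids with $\ell B$ equal steps in $I_{k,1}$. Accept if and only if, for some remaining pivot, the check of type (c) retains some $\mu_t$ with $t\in\mathcal T$.

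**The $R$-stage test $\phi_{n,R}$, $R\ge2$.** Given $\tau$ and $\ell$, put
$$M=\lceil\tau^{-1/(R\beta)}\rceil,\qquad M_1=\lceil2(C_2/\tau)^{1/(\beta\wedge1)}\rceil.$$
Stage $j$ uses scale $M^{j-R}$, tolerance $\Lambda^{j-1}\tau$ and confidence $\ell$. For each pivot and each $k$, stage 1 refines $[-1,1]$ with $M_1$ steps and a check of type (a). Each later stage refines the current interval with $M$ steps and a check of type (b). A pivot is dropped when one of its refinements fails. Accept if and only if some pivot survives all stages.

## 4 Main results

Throughout, $d\ge2$, $\beta>0$, $L>0$, and $(\mathcal H_1)$ holds. Put
$$\varphi_n(\alpha)=\Big(n^{-1}\sqrt{\log(e/\alpha)}\Big)^{2\beta/(4\beta+1)}.$$
The first two theorems use the following condition, which allows fixed and polynomially small levels.

$(\mathcal H_2)$ *$\alpha_n\in(0,1)$ and $\log(e/\alpha_n)\le n^a$, for a fixed $0<a<1/(2\beta+1)$.*

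**Theorem 4.1.** *Assume $(\mathcal H_2)$ and let $\gamma\in(0,1)$. There is $C^*=C^*(d,\beta,L,a,\gamma)$ such that, for all large $n$, the one-stage test satisfies*
$$\mathcal R_1(\phi_{n,1})\le\alpha_n,\qquad\mathcal R_2\big(\phi_{n,1},\overline\Delta(C^*\varphi_n(\alpha_n))\big)\le\gamma.$$

**Theorem 4.2.** *Assume $(\mathcal H_2)$ and let $\gamma\in(0,1)$. There is $C_*=C_*(d,\beta,L,\gamma)>0$ such that, for all large $n$, every one-stage procedure with $\mathcal R_1(\phi)\le\alpha_n$ satisfies*
$$\mathcal R_2\big(\phi,\Delta(C_*\varphi_n(\alpha_n))\big)\ge1-\alpha_n-\gamma.$$

**Theorem 4.3.** *Fix an integer $R\ge2$ and $q>0$, and put $r=2\beta/(4\beta+1/R)$. There are $c,C>0$, depending on $d,\beta,L,R,q$, such that the following hold.*

*(i) For all large $n$,*
$$\mathcal R_1(\phi_{n,R})+\mathcal R_2\big(\phi_{n,R},\overline\Delta(C(n^{-1}\log^3n)^r)\big)\le n^{-q}.$$

*(ii) With the infimum taken over all $R$-stage procedures,*
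$$\lim_{n\to\infty}\ \inf_\phi\Big\{\mathcal R_1(\phi)+\mathcal R_2\big(\phi,\Delta(cn^{-r}/\sqrt{\log n})\big)\Big\}=1.$$

**Remark 4.1.** Randomization cannot be dropped from Theorem 4.1, because Ingster's classical argument applies to every deterministic design. Cut $S$ into $h^{-d}$ equal cubes. At least half of them contain at most $2nh^d$ design points.

Let $\Psi\ne0$ be a smooth bump supported in the ball of radius $1/8$ at the centre of $S$. A translation of length $1/4$ orthogonal to $\theta$ shows that $D(\Psi)\ge\|\Psi\|_2/2$. Put a rescaled copy of $ch^\beta\Psi$, with an independent random sign, on each of the selected cubes. The resulting function lies in $\Delta(c'h^\beta)$.

Against $g=0$, the likelihood ratio has second moment at most
$$\cosh(Cnh^{2\beta+d})^{h^{-d}}\le\exp(Cn^2h^{4\beta+d}).$$
Hence no deterministic design improves on $n^{-2\beta/(4\beta+d)}$.

## 5 Preliminary results

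### 5.1 Behavior of the pair laws under the null hypothesis

Under the null hypothesis, only the product of the scale and the slope error matters. This is what allows short pairs to predict the behavior of long ones.

**Proposition 5.1.** *Let $g=f(u_{t^0})\in\Delta_0$, with $t^0\in[-1,1]^p$. For each $k$ there is a nondecreasing subadditive function $\omega_k$ on $[0,\infty)$ such that $\omega_k(\delta)\le C_2\delta^{\beta\wedge1}$ and, for $0<s\le1$ and $|v|\le1$,*
$$\rho_k(s,v)\le\omega_k(s|v-t_k^0|)\le C\rho_k(s,v).$$

### 5.2 Behavior of the pair laws for a general function

**Proposition 5.2.** *For every $g\in\mathcal B(L)$ and $t\in[-1,1]^p$,*
$$\rho(\mu_t)\le C_3\max_k\rho_k(1,t_k).$$

### 5.3 Large deviations for the checks

**Proposition 5.3.** *There is $C_1\ge1$ such that, for every check and every fixed $\mu$ in its family:*

1. *If $g\in\Sigma_d(\beta,L)$ and $\rho(\mu)\le\tau$, then $\mu$ is retained with probability at least $1-e^{-\ell}$.*
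2. *If $g\in\Sigma_d(\beta,L)$ and $\rho(\mu)>C_1\tau$, then $\mu$ is retained with probability at most $e^{-\ell}$. For types (b) and (c), this holds for all $g\in\mathcal B(L)$.*

*The number of responses is at most*
$$\begin{array}{ll}
C\ell\tau^{-2}\big(\sqrt s\,\tau^{-1/(2\beta)}+\log^2(1/\tau)\big)&\text{for type (a)},\\
C\ell\tau^{-2}\sqrt M\log^2(1/\tau)&\text{for type (b)},\\
C\tau^{-2}\big(\sqrt\ell\,\tau^{-1/(2\beta)}+\ell\log^2(1/\tau)\big)&\text{in expectation for type (c)}.
\end{array}$$

**Corollary 5.1.** *There is a constant $\Lambda\ge2$ with the following property. In the setting of Proposition 5.1, suppose that $t_k^0\in I$ and $\omega_k(s|I|/M)\le\tau$. Then, with probability at least $1-(M+1)e^{-\ell}$, the refinement does not fail, and*
$$t_k^0\in I^+,\qquad\omega_k(s|I^+|)\le\Lambda\tau.$$

### 5.4 Tools for the lower bounds

Let $Q=[3/8,7/8]\times[1/4,3/4]$. Let $\Gamma_\lambda$ be the boundary of $[-\lambda,\lambda]\times[-1/4,1/4]$.

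**Lemma 5.1.** *If $g(x)=F(x_1+vx_2,x_2)$ with $0\le v\le1/4$, and $0<\lambda\le1/8$, then*
$$2D(g)\ge\inf_{w\in\Gamma_\lambda}\|F(\cdot+w)-F\|_{L^2(Q)}.$$

**Proposition 5.4.** *Let $K,\tilde K$ be the covariances of two continuous centred Gaussian fields on $S$. Suppose that $\Xi=\tilde K-K$ vanishes on the diagonal, is bounded by one, and is $n^b$-Lipschitz in each argument, where $b>0$ and $n\ge2$. For a procedure with any number of stages, let $P,\tilde P$ be the laws of the record when $g$ is drawn from these fields. Then, for $\eta\ge1/n$,*
$$\mathrm{TV}(P,\tilde P)\le C_{d,b}\sqrt{\eta\log n}+P\Big(\sum_{i,i'}\Xi(X_i,X_{i'})^2>\eta\Big).$$

## 6 Proofs of main results

In this section, constants may also depend on $a$, $R$ and $q$. Write $\ell_0=\log(e/\alpha_n)$.

### 6.1 Proof of Theorem 4.1

Put
$$\nu=\frac{1-a(2\beta+1)}{2(4\beta+1)}>0.$$
Choose an integer $B$ with $B\ge4\Lambda^{4+1/\beta}$ and $B^{\beta\wedge1}\ge\Lambda^{1+1/\nu}$. Take $\ell=\lceil a_1\ell_0\rceil$ and $\tau=a_2\varphi_n(\alpha_n)$. The large constants $a_1,a_2\ge1$ are chosen in that order.

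By $(\mathcal H_2)$, $\tau\to0$. The second condition on $B$ shows that $i_*$ exists and that $\Lambda^{i_*}\le C\tau^{-\nu}$. We first analyse the procedure without its budget restriction.

*Level.* Let $g\in\Delta_0$, and consider a pivot for which $g=f(u_{t^0})$. By the definition of $i_*$, the first refinement satisfies the hypothesis of Corollary 5.1. The conclusion at index $i+1$ gives the hypothesis at index $i$, since
$$\omega_k(s_i|I_{k,i+1}|/B)=\omega_k(s_{i+1}|I_{k,i+1}|)\le\Lambda\tau_{i+1}=\tau_i.$$
The interval $I_{k,i+1}$ is independent of the $i$-th check, so the corollary applies conditionally.

Outside an event of probability $p(B+1)\sum_{i\ge1}e^{-\ell-i}$, we therefore have $t_k^0\in I_{k,1}$ and $\omega_k(s_1|I_{k,1}|)\le\tau$ for all $k$. The $k$-th grid defining $\mathcal T$ has mesh $s_1|I_{k,1}|$. By Proposition 5.1, some $t\in\mathcal T$ has $\rho_k(1,t_k)\le\tau$ for all $k$. By Proposition 5.2, $\rho(\mu_t)\le C_3\tau$.

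The check of type (c) is independent of $\mathcal T$. It retains this law with probability at least $1-e^{-\ell}$. The rejection probability is thus at most $Ce^{-\ell}$, which is at most $\alpha_n$ for large $a_1$.

*Power.* Let $g\in\mathcal B(L)$ with $D(g)\ge C_1C_3\tau$. Then $\rho(\mu_t)>C_1C_3\tau$ for every pivot and every $t$. Conditioning on the lists $\mathcal T$, we bound the acceptance probability by $d(\ell B+1)^pe^{-\ell}$. This is at most $\gamma/2$ for large $a_1$.

*Budget.* The first condition on $B$ gives
$$\sum_i(\ell+i)\sqrt{s_i}\,\tau_i^{-2-1/(2\beta)}\le\sqrt\ell\,\tau^{-2-1/(2\beta)}\sum_{i\ge1}(i+1)2^{-i}.$$
The bound on $\Lambda^{i_*}$ gives
$$\sum_i(\ell+i)\tau_i^{-2}\log^2(1/\tau_i)\le C\ell\tau^{-2-3\nu}.$$
By Proposition 5.3, the expected total number of responses is at most
$$C\sqrt\ell\,\tau^{-2-1/(2\beta)}\Big(1+\sqrt\ell\,\tau^{1/(2\beta)-3\nu}\Big).$$
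Now
$$\sqrt{\ell_0}\,\varphi_n^{-2-1/(2\beta)}=n,\qquad\sqrt{\ell_0}\,\varphi_n^{1/(2\beta)}=(\ell_0^{2\beta+1}/n)^{1/(4\beta+1)}\le n^{-2\nu},$$
and $\tau\ge n^{-1/2}$. The bracket therefore tends to one. For large $n$, the expectation is at most $C\sqrt{a_1}\,a_2^{-2}n$, which is at most $\gamma n/2$ for large $a_2$.

By Markov's inequality, the budget is exceeded with probability at most $\gamma/2$. Accepting in that case cannot increase the first error, and adds at most $\gamma/2$ to the second. Take $C^*=C_1C_3a_2$. ∎

### 6.2 Proof of Theorem 4.2

*The priors.* Write $y=x_1$ and $z=x_2$. Fix a smooth $\psi\ne0$, supported in $(0,1/2)$, with $|\psi|\le1$. Let
$$h=c_1(\sqrt{\ell_0}/n)^{2/(4\beta+1)},\qquad A=c_2h^\beta.$$
Draw $v$ uniformly on $[0,1/4]$, and draw independent uniform phases $\vartheta_j$. With $u=y+vz$, put
$$g_\iota(x)=F_\iota(u,z)=A\sum_{j\in\mathbb Z}\psi(u/h-j)\cos(\vartheta_j+2\pi\iota z),\qquad\iota=0,1.$$
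The derivatives of order $i\le m+1$ are bounded by $CAh^{-i}$. For small $c_2$ and large $n$, both functions therefore lie in $\Sigma_d(\beta,L)$. In particular, $g_0\in\Delta_0$.

*Separation.* Let $w\in\Gamma_{h/2}$, and suppose that $\psi(u/h-j)\ne0$. Only the $j$-th term can be nonzero at $u+w_1$. It vanishes if $|w_1|=h/2$. Otherwise $|w_2|=1/4$, and its phase is shifted by $\pm\pi/2$.

In both cases, $z\mapsto F_1(u+w_1,z+w_2)-F_1(u,z)$ is a sinusoid of period one and amplitude at least $A|\psi(u/h-j)|$. Integrating over $Q$ and using Lemma 5.1 gives $D(g_1)\ge cA$.

*Divergence.* Condition on the seed and on $v$. The design is then fixed. The responses split into independent groups, one for each bump, and a remainder of pure noise. For a nonempty group $j$, put
$$a_i=A\psi(u_i/h-j),\qquad\sigma=\sum_ia_i^2,\qquad\bar z=\sigma^{-1}\sum_ia_i^2z_i,\qquad W=\sum_ia_i^2(z_i-\bar z)^2.$$
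Since the phase is uniform, the two random mean vectors can be represented as
$$\zeta_\iota=\big(a_i\cos(\vartheta+2\pi\iota(z_i-\bar z))\big)_i.$$
They satisfy $\mathbb E\zeta_\iota=0$, $\|\zeta_\iota\|^2\le\sigma$ and $\|\zeta_1-\zeta_0\|^2\le4\pi^2W$.

We claim that, for this group, the Kullback–Leibler divergence of the alternative from the null is at most $C\sigma W$. If $\sigma\ge1$, convexity bounds it by $2\pi^2W$, which suffices.

If $\sigma<1$, let $q_\iota$ be the two densities relative to $N(0,I)$. Jensen's inequality gives $q_0\ge e^{-1/2}$. We bound the divergence by the $\chi^2$ divergence. The likelihood ratios of two Gaussian shifts $\zeta,\zeta'$ have inner product $e^{\zeta\cdot\zeta'}$, and expanding this exponential gives the bound
$$\sqrt e\sum_{k\ge2}\frac{\|\mathbb E\zeta_1^{\otimes k}-\mathbb E\zeta_0^{\otimes k}\|^2}{k!}\le C\sum_{k\ge2}\frac{k^2\sigma^{k-1}W}{k!}\le C\sigma W.$$
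This proves the claim.

Since $2\sigma W=\sum_{i,i'}a_i^2a_{i'}^2(z_i-z_{i'})^2$, the conditional divergence of the whole sample is at most
$$CA^4\sum_{i,i'}(z_i-z_{i'})^2\,\mathbf 1\{|u_i-u_{i'}|\le h\}.$$
A one-stage design is independent of $v$. When $z_i\ne z_{i'}$, the indicator has mean at most $8h/|z_i-z_{i'}|$. The divergence between the two laws of the record is therefore at most
$$CA^4n^2h\le Cc_1^{4\beta+1}\ell_0.$$

Suppose that the rejection probability under the alternative prior is at least $\alpha_n+\gamma$. By data processing and Pinsker's inequality, the divergence is at least
$$\max\{2\gamma^2,\ \gamma\log(1/\alpha_n)-\log2\}\ge c_\gamma\ell_0.$$
This is impossible for small $c_1$. Since $A=c_2c_1^\beta\varphi_n(\alpha_n)$, the theorem follows. ∎

### 6.3 Proof of Theorem 4.3 (i)

Take $\tau=a_2(n^{-1}\log^3n)^r$, with $a_2\ge1$. The total number of slopes examined is at most $n^C$. Taking $\ell=\lceil C'\log n\rceil$ makes each union bound below at most $n^{-q}/2$.

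In stage 1, $s\tau^{-1/\beta}\le M^{1-R}M^R=M$. By Proposition 5.3, the total number of responses is at most
$$C\tau^{-2}\sqrt M\log^3n\le C\tau^{-1/r}\log^3n.$$
This is at most $n$ for large $a_2$.

Under the null hypothesis, consider a correct pivot. The choice of $M_1$ gives $\omega_k(2/M_1)\le\tau$, so Corollary 5.1 applies in stage 1. At each later stage the scale is multiplied by $M$ and the tolerance by $\Lambda$. The corollary therefore applies inductively, and this pivot survives with probability at least $1-n^{-q}/2$.

Now let $g\in\mathcal B(L)$. The last stage has scale one and uses checks of type (b). Except with probability $n^{-q}/2$, every slope retained in that stage satisfies $\rho_k(1,v)\le C_1\Lambda^{R-1}\tau$. If a pivot survives, Proposition 5.2 then gives $\sqrt2D(g)\le C_1C_3\Lambda^{R-1}\tau$. This proves the power bound. ∎

### 6.4 Proof of Theorem 4.3 (ii)

*The priors.* Let $G_1,G_2$ be independent stationary Gaussian processes, obtained by convolving white noise with $\psi/\|\psi\|_2$. Their paths are smooth. Their covariance $\kappa$ is smooth, vanishes outside $(-1,1)$, and satisfies $|\kappa|\le\kappa(0)=1$. Put
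$$M=\lceil n^{2/(4R\beta+1)}\rceil,\qquad h=M^{-R},\qquad A=c_2h^\beta/\sqrt{\log n},$$
with $c_2\le1$. Then
$$A\asymp n^{-r}/\sqrt{\log n},\qquad n^2A^4/M\le(\log n)^{-2}.\tag{6.1}$$
Draw $v$ uniformly on $[0,1/4)$. With $y=x_1$, $z=x_2$ and $u=y+vz$, put
$$g_0=AG_1(u/h),\qquad g_1=F(u,z)=A\big(G_1(u/h)\cos2\pi z+G_2(u/h)\sin2\pi z\big).$$
Given $v$, the covariances of these fields are
$$K_v(x,\tilde x)=A^2\kappa\Big(\frac{y-\tilde y+v(z-\tilde z)}h\Big),\qquad K_v^*(x,\tilde x)=K_v(x,\tilde x)\cos2\pi(z-\tilde z).$$

The supremum of a continuous Gaussian process on a unit interval has a Gaussian tail. By a union bound, with probability tending to one, the derivatives of $G_1,G_2$ of orders $0,\dots,m+1$ are bounded by $C\sqrt{\log n}$ on $[0,2/h]$. On this event, $g_0\in\Delta_0$ and $g_1\in\Sigma_d(\beta,L)$, if $c_2$ is small.

*Separation.* For $w\in\Gamma_h$, put $\Phi(w)=A^{-2}\|F(\cdot+w)-F\|^2_{L^2(Q)}$. The two values being compared are uncorrelated, so $\mathbb E\Phi(w)=2|Q|=1/2$. Values of the integrand are independent when their $u$-coordinates differ by more than $3h$. Hence $\operatorname{Var}\Phi(w)\le Ch$.

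On the preceding event, $\Phi$ is $C\log n$-Lipschitz in $(w_1/h,w_2)$. Chebyshev's inequality on a net of $C\log n$ points gives $\inf\Phi\ge1/4$ with probability tending to one. Lemma 5.1 then gives $D(g_1)\ge A/4$.

*Each stage learns at most one digit of the slope.* Put $\delta_j=M^{-j}/4$ and $v_j=\delta_j\lfloor v/\delta_j\rfloor$. Fix any $R$-stage procedure. Let $P_v^j$ be the law of the record of its first $j$ stages under $K_v$, and put
$$\epsilon_j=\mathbb E\,\mathrm{TV}(P_v^j,P_{v_j}^j).$$
The record at stage zero is the seed, so $\epsilon_0=0$.

For $1\le j\le R-1$, apply Proposition 5.4 to the first $j$ stages, with $\Xi=K_{v_j}-K_v$ and $\eta=(\log n)^{-3/2}$. Its hypotheses hold for large $n$, since $1/h$ is polynomial in $n$.

For each $v$, the event in that proposition depends only on the design points of the first $j$ stages. These are determined by the record of the first $j-1$ stages. At an average cost $\epsilon_{j-1}$, we may therefore evaluate its probability under $P_{v_{j-1}}^{j-1}$. Under this law, and given $v_{j-1}$, the design points are independent of $v$. Moreover, $v$ is uniform on an interval of length $\delta_{j-1}$.

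For fixed $x,\tilde x$, the function $v\mapsto K_v(x,\tilde x)$ is bounded by $A^2$ and has total variation at most $A^2\|\kappa'\|_1$. Its oscillations on the $M$ subintervals of length $\delta_j$ sum to at most this variation. Thus
$$\mathbb E\big[\Xi(x,\tilde x)^2\mid v_{j-1}\big]\le CA^4/M.$$
Markov's inequality and (6.1) give
$$\epsilon_j\le\epsilon_{j-1}+C\sqrt{\eta\log n}+\frac{Cn^2A^4}{M\eta}\le\epsilon_{j-1}+C(\log n)^{-1/4}.$$

*The last stage.* Apply the same argument to all $R$ stages, with $\Xi=K_v^*-K_v$. Put $\lambda=|z-\tilde z|$. Then $|\Xi|\le CA^2\lambda^2$. If $\lambda>0$, then $\Xi$ vanishes unless $v$ lies in an interval of length $2h/\lambda$. Hence
$$\mathbb E\big[\Xi(x,\tilde x)^2\mid v_{R-1}\big]\le CA^4h/\delta_{R-1}\le CA^4/M.$$
The total variation distance between the laws of the record under the two priors is therefore at most $\epsilon_{R-1}+C(\log n)^{-1/4}$. This tends to zero uniformly over procedures.

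The priors give probability tending to one to $\Delta_0$ and $\Delta(A/4)$ respectively. The sum of the two errors is thus at least $1-o(1)$. A constant test has sum one, which completes the proof. ∎

## 7 Proofs of preliminary results

### 7.1 Proof of Proposition 5.1

By reflecting $z_k$, we may assume that $v_0=t_k^0\ge0$. Freeze the other coordinates of $z$ and absorb them into $f$. It suffices to treat $g(y,w)=f(y+v_0w)$ on the unit square. Indeed, taking $L^2$ norms over the frozen coordinates preserves all the assertions.

Define
$$U_w=[v_0(w-H(w)),\ 1+v_0(w+H(w))],$$
$$\Omega_w(c)^2=\int\mathbf 1\{u,u+c\in U_w\}(f(u+c)-f(u))^2du,\qquad\omega(\delta)^2=\int_0^1\sup_{|c|\le\delta H(w)}\Omega_w(c)^2dw.$$
The function $\omega$ is nondecreasing. It is subadditive by Minkowski's inequality, because each $U_w$ is an interval.

A bounded $\beta$-Hölder function on a unit interval is $(\beta\wedge1)$-Hölder with constant $C$. This applies to $f$ on $[0,1]$ and on $[v_0,1+v_0]$, hence on their union. Therefore $\omega(\delta)\le C_2\delta^{\beta\wedge1}$.

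Put $\eta=v_0-v$. The case $\eta=0$ is trivial, so assume $\eta\ne0$. Let
$$E(w,b)=\int\mathbf 1\{y,y-vb\in[0,1]\}\big(f(y+v_0w+\eta b)-f(y+v_0w)\big)^2dy.$$
Then $\rho_k(s,v)^2$ is the integral over $w$ of the average of $E(w,b)$ over $|b|\le sH(w)$. For such $b$, both arguments of $f$ lie in $U_w$. Thus $E(w,b)\le\Omega_w(\eta b)^2$, which proves the first inequality.

For the second, put $w_\pm=w\pm2H(w)$. These maps are bijections of $[0,1]$ with derivatives in $[1/2,3/2]$. They satisfy $H(w)/2\le H(w_\pm)\le3H(w)/2$. We claim that
$$\Omega_w(\eta b)^2\le E(w_-,b)+E(w_+,b)\qquad\text{for }|b|\le H(w)/2.\tag{7.1}$$
Let $u,u+\eta b\in U_w$. If $u\le v_0w+1/2$, put $y=u-v_0w_-$. Both $y$ and
$$y-vb=u+\eta b-v_0(w_-+b)$$
are nonnegative, by the definition of $U_w$. Both are at most $1/2+3H(w)<1$. This value of $u$ is therefore counted in $E(w_-,b)$. Symmetrically, if $u>v_0w+1/2$, it is counted in $E(w_+,b)$. This proves (7.1).

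Next let $|c|\le\lambda\le1$. Any $u,u+c\in U_w$ lie in a common subinterval of $U_w$ of length $\lambda$. Average the inequality
$$(f(u+c)-f(u))^2\le2(f(u+c)-f(\bar u))^2+2(f(u)-f(\bar u))^2$$
over $\bar u$ in this subinterval, and integrate in $u$. We obtain
$$\Omega_w(c)^2\le\frac4\lambda\int_{-\lambda}^\lambda\Omega_w(\bar c)^2d\bar c.$$
Take $\lambda=s|\eta|H(w)/2$ and apply (7.1). Integrate in $w$ and change variables to $w_\pm$. This gives $\omega(s|\eta|/2)\le C\rho_k(s,v)$. Subadditivity completes the proof. ∎

### 7.2 Proof of Proposition 5.2

*Step 1: one chord.* Let $J\subset[0,1]$ be a nondegenerate interval containing $0$ or $1$, and let $F$ be bounded. We show that
$$\inf_c\int_J(F-c)^2\le C\mathcal E,\qquad\mathcal E=\iint_{J^2}\frac{\mathbf 1\{|w-\tilde w|\le H(w)\}}{2H(w)}(F(w)-F(\tilde w))^2\,dw\,d\tilde w.\tag{7.2}$$
In the variable $\xi=\log(w/(1-w))$, the interval $J$ becomes a half-line or the whole line. Moreover, $dw/d\xi=w(1-w)\asymp e^{-|\xi|}$. Cut $J$ into consecutive intervals $J_i$ of $\xi$-length $1/10$, numbered so that $J_0$ is a longest one. Then
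$$|J_i|\asymp|J_0|e^{-|i|/10},\qquad|J_i|\asymp H(w)\quad\text{for }w\in J_i.$$
Points in equal or adjacent intervals satisfy $|w-\tilde w|\le\frac15e^{1/5}w(1-w)\le H(w)$. If $\bar F_i$ denotes the mean of $F$ on $J_i$, it follows that
$$\sum_i\int_{J_i}(F-\bar F_i)^2+\sum_i|J_i|(\bar F_{i+1}-\bar F_i)^2\le C\mathcal E.$$
For $i>0$, the Cauchy–Schwarz inequality gives
$$(\bar F_i-\bar F_0)^2\le C\sum_{0\le j<i}e^{(i-j)/20}(\bar F_{j+1}-\bar F_j)^2.$$
The case $i<0$ is symmetric. Multiplying by $|J_i|$ and summing the geometric series proves (7.2).

Now fix $u$, and put $F(z)=g(u-t\cdot z,z)$ on $K_u$. Let $\Pi_kF$ be the mean of $F$ along chords parallel to $e_k$. Since $|t_k|\le1$, each chord is the intersection of $[0,1]$ with a closed interval of length at least one. It therefore contains $0$ or $1$. Integrating (7.2) over all chords gives
$$\int\|F-\Pi_kF\|^2_{L^2(K_u)}\,du\le C\rho_k(1,t_k)^2.\tag{7.3}$$

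*Step 2: one slice.* Let $z,z^*\in K_u$. Move from $z$ to $(z+z^*)/2$ by changing each coordinate once. Each change moves $y=u-t\cdot z$ by at most $1/2$.

We order the changes as follows. If $y\le1/2$, choose a remaining change that does not decrease $y$. If $y>1/2$, choose one that does not increase $y$. If there is no such change, the remaining changes move $y$ monotonically to its final value, which lies in $[0,1]$. The path therefore stays in $K_u$.

Along a step parallel to $e_k$, the function $\Pi_kF$ is constant. The increment of $F$ is thus bounded by the sum of $|F-\Pi_kF|$ at the two ends. For fixed $z^*$, each vertex of the path is one of $2^p$ affine images of $z$, each with Jacobian at least $2^{-p}$. Hence
$$\int_{K_u}\Big(F(z)-F\Big(\frac{z+z^*}2\Big)\Big)^2dz\le C\sum_k\|F-\Pi_kF\|^2_{L^2(K_u)}.$$
Averaging over $z^*$ and using the symmetry between $z$ and $z^*$, we get
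$$\frac1{V(u)}\iint_{K_u^2}(F(z)-F(z^*))^2\,dz\,dz^*\le C\sum_k\|F-\Pi_kF\|^2_{L^2(K_u)}.$$
The integral in $u$ of the left side is $\rho(\mu_t)^2$. The result follows from (7.3). ∎

### 7.3 Proof of Proposition 5.3

*Laws of the trials.* In samplers (a) and (b), the coordinate $y$ equals $\xi$ plus a shift of size at most $2$ that does not depend on $\xi$. Given $z$ and $b$, it therefore has density $1/5$ on $[0,1]$. Each trial produces a pair according to the measure $\mu/5$.

For sampler (c), let $z\in K_u$ and $y=u-t\cdot z$. Move each $z_k$ by at most $z_k(1-z_k)/p$. Choose the directions so that $y$ does not decrease if $y\le1/2$, and does not increase otherwise. All the resulting points lie in $K_u$. Thus
$$V(u)\ge p^{-p}\prod_kz_k(1-z_k)=c_0\varpi(z)^{-2}.$$
Applying this to both $z$ and $\tilde z$ shows that (3.2) is at most one.

When $Nh\le1$, the mean number of points of either process in slab $j$ is some $\lambda_j\le\sqrt{Nh}\le1$. Given $\tilde z$, the coordinate $y^*$ ranges over an interval of length $h$. This interval lies in $[-1,2]$ whenever $\tilde x\in S$. The kept pair therefore has density
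$$c_0Ne^{-2\lambda_j}/V(u)$$
in the coordinates $(u,z,\tilde z)$. When $Nh>1$, the contributions of the copies add.

For all three samplers, the expected counting measure of the pairs thus lies between $cN\mu$ and $N\mu$. Put
$$G(A)=\mu\{|g(x)-g(\tilde x)|>A\},$$
and let $\mathcal N(A)$ be the expected number of pairs with $|g(x)-\tilde g(\tilde x)|>A$. For $g\in\Sigma_d(\beta,L)$ and $A\ge C_0h^\beta$, inequality (3.1) gives
$$\mathcal N(2A)\le NG(A),\qquad\mathcal N(A)\ge cNG(2A).\tag{7.4}$$

For samplers (b) and (c), the second inequality needs no smoothness. This is clear for (b), where $\tilde g=g$. For (c), condition on a pair being kept and on $u$. Then $z$ is uniform on $K_u$ and independent of $(y^*,\tilde z)$, hence of $\tilde g(\tilde x)$. For an independent uniform point $\bar x$ of the same slice and any number $\zeta$,
$$\mathbb P(|g(x)-g(\bar x)|>2A\mid u)\le2\,\mathbb P(|g(x)-\zeta|>A\mid u).$$
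Taking $\zeta=\tilde g(\tilde x)$ proves the inequality.

*Error probabilities.* The count $T=T(\mu)$ is a sum of independent Bernoulli variables. Write $\rho=\rho(\mu)$. By (7.4) and the choice of $r_j$,
$$\mathbb ET\le\ell\sum_j4^j\big(G(A_j)+8^{-j-1}\big)\le\ell\Big(\frac{4\rho^2}{3\tau^2}+\frac14\Big).$$
If $\rho\le\tau$, then $\mathbb ET\le2\ell$, and
$$\mathbb P(T>5\ell)\le e^{(e-1)\mathbb ET-5\ell}\le e^{-\ell}.$$

Conversely, a pair with $|g(x)-\tilde g(\tilde x)|>4A_j$ is counted with probability at least $1/2$. For $8\tau<\zeta\le2L$, we have $\sum_{j\le J}4^j\mathbf 1\{8A_j<\zeta\}\ge\zeta^2/(256\tau^2)$. Hence
$$\mathbb ET\ge c\ell\sum_{j\le J}4^jG(8A_j)\ge c'\ell(\rho^2/\tau^2-64).$$
Choose $C_1$ so that $\rho>C_1\tau$ implies $\mathbb ET\ge10\ell$. Then
$$\mathbb P(T\le5\ell)\le e^{5\ell-(1-e^{-1})\mathbb ET}\le e^{-\ell}.$$

*Cost.* Samplers (a) and (b) use at most $CN(1+\sqrt{s/h})$ and $CN\sqrt M$ sites respectively. Sampler (c) uses at most $C(N+\sqrt{N/h})$ sites in expectation. Since the $A_j$ are bounded,
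$$r_jN_j\le C(j+1)\ell\tau^{-2},\qquad h_j^{-1/2}\le C2^{-j/(2\beta)}\tau^{-1/(2\beta)},\qquad J\le C\log(1/\tau).$$
Summing over $j$ gives the three bounds. ∎

### 7.4 Proof of Corollary 5.1

With the stated probability, neither error in Proposition 5.3 occurs at any grid point. A grid point nearest to $t_k^0$ has $\rho_k(s,v)\le\omega_k(s\delta)\le\tau$. It is retained, so $t_k^0\in I^+$.

Every retained $v$ has $\rho_k(s,v)\le C_1\tau$, and hence $\omega_k(s|v-t_k^0|)\le CC_1\tau$. Finally,
$$|I^+|\le|v_{\min}-t_k^0|+|v_{\max}-t_k^0|+2\delta.$$
Subadditivity gives the result with $\Lambda=2CC_1+2$. ∎

### 7.5 Proof of Lemma 5.1

Use the coordinates $(u,x_2,\dots,x_d)$, where $u=x_1+vx_2$. This change of variables has Jacobian one. Every linear form is invariant under translation of $(u,x_2)$ by some $w\in\Gamma_\lambda$.

Both $Q$ and $Q+w$ lie in $[1/4,1]\times[0,1]$, so they correspond to points of $S$. Any single-index function $\bar g$ built on this linear form cancels in the difference. The triangle inequality gives $\|F(\cdot+w)-F\|_{L^2(Q)}\le2\|g-\bar g\|_2$. ∎

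### 7.6 Proof of Proposition 5.4

Reveal the responses one at a time. Stop just before observing at a point that would make $\sum_{i,i'}\Xi(X_i,X_{i'})^2$ exceed $\eta$. Let $N\le n$ be the number of responses observed. Both $X_i$ and the event $\{i\le N\}$ are determined by the seed and the earlier responses.

For $0\le s\le1$, let $P_s$ be the law of the stopped record under the covariance $K+s\Xi$. The stopped and original experiments agree unless the threshold is exceeded. It therefore suffices to prove that $\mathrm{TV}(P_0,P_1)\le C\sqrt{\eta\log n}$.

*The score.* Given $g$ and the seed, the density of the responses is $\prod_{i\le N}(2\pi)^{-1/2}e^{-(Y_i-g(X_i))^2/2}$. Once the record is fixed, so are the $X_i$. Integrating over $g$ thus gives the $N(0,\Sigma_s)$ density evaluated at $Y$, where
$$\Sigma_s=I+\big((K+s\Xi)(X_i,X_{i'})\big)_{i,i'\le N}.$$
For the same reason, the conditional law of the error vector given the record is $N(\Sigma_s^{-1}Y,\,I-\Sigma_s^{-1})$.

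The matrix $\mathbf X=(\Xi(X_i,X_{i'}))$ has zero diagonal. The derivative in $s$ of the log-density is therefore
$$\tfrac12\big(Y^{\top}\Sigma_s^{-1}\mathbf X\Sigma_s^{-1}Y-\operatorname{tr}\Sigma_s^{-1}\mathbf X\big)=\tfrac12\,\mathbb E_s[\varepsilon^{\top}\mathbf X\varepsilon\mid\text{record}].$$
Put $W_i(x)=\sum_{i'\le i\wedge N}\Xi(x,X_{i'})\varepsilon_{i'}$. Then
$$\tfrac12\varepsilon^{\top}\mathbf X\varepsilon=\sum_{i\le N}\varepsilon_iW_{i-1}(X_i).$$
This is a martingale sum for the filtration generated by $g$, the seed and the successive errors. Integrating in $s$ and using the Cauchy–Schwarz inequality, we get
$$\mathrm{TV}(P_0,P_1)^2\le\sup_s\ \mathbb E_s\sum_{i\le N}W_{i-1}(X_i)^2.\tag{7.5}$$

*The adaptive choice of points.* Since $X_i$ depends on earlier errors, we need to bound $W_i(x)$ uniformly in $x$. Put
$$V_i(x)=n^{-2}+\sum_{i'\le i\wedge N}\Xi(x,X_{i'})^2\le2n.$$
For fixed $i$, $x$ and $\lambda$,
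$$\mathbb E_s\exp\big(\lambda W_i(x)-\lambda^2(V_i(x)-n^{-2})/2\big)=1.$$
Integrating in $\lambda$ against $N(0,n^2)$ gives
$$\mathbb E_s\big[(n^2V_i(x))^{-1/2}e^{W_i(x)^2/(2V_i(x))}\big]=1.$$
Consequently $\mathbb E_se^{W_i(x)^2/(2V_i(x))}\le2n^2$.

Let $Z$ be the maximum of $W_i(x)^2/V_i(x)$ over $i\le n$ and over an $n^{-b-2}$-net of $S$ of polynomial size. Jensen's inequality gives $\mathbb E_sZ\le C\log n$. If $\bar x$ is a net point nearest to $x$, the Lipschitz condition gives
$$|W_i(x)-W_i(\bar x)|\le n^{-2}\sum_{i'\le n}|\varepsilon_{i'}|,\qquad V_i(\bar x)\le2V_i(x).$$
By the stopping rule, $\sum_{i\le N}V_{i-1}(X_i)\le n^{-1}+\eta$. Hence
$$\sum_{i\le N}W_{i-1}(X_i)^2\le4Z(n^{-1}+\eta)+2n^{-3}\Big(\sum_{i\le n}|\varepsilon_i|\Big)^2.$$
Since $\eta\ge1/n$, the expectation is at most $C\eta\log n$. With (7.5), this proves the proposition. ∎

## 8 Conclusion

When the design can be randomized, the exponent for testing the single-index model does not depend on the dimension. Under $(\mathcal H_1)$ and $(\mathcal H_2)$, the one-stage minimax rate is $\varphi_n(\alpha_n)$, including its dependence on the level. At a fixed level and with $R$ stages, the exponent is $2\beta/(4\beta+1/R)$.

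These results concern designed experiments with known smoothness and noise level, and they do not improve the rate for observational data. The constants depend on $d$ and have not been optimized. For $R\ge2$, the exact logarithmic factor remains open.
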